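# Main data with a missing confounder can improve the rate of convergence for causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large main dataset often omits a confounder that is recorded in a small validation dataset. Yang and Ding (2020) show that $n_1$ main observations reduce the asymptotic variance of a root-$n_2$ consistent estimator built from $n_2$ validation observations. Their theorem presupposes such an estimator. If the propensity score and the outcome regression have smoothness $\alpha$ and $\beta$ in $d$ covariates, none exists when $\alpha+\beta<d/2$. We remove this prerequisite for a categorical confounder that affects the outcome. The combined data give a root-$n_2$ normal estimator attaining the efficiency bound whenever $\beta>d/4$ and $n_1$ exceeds $n_2^{d/(2\alpha+2\beta)}$ by a polynomial factor. The propensity score may be merely measurable. Lower bounds show that both thresholds are sharp and that the condition on the confounder cannot be dropped. For all $\alpha\le\beta$, we also find the minimax rate, $n_2^{-1/2}+n_2^{-4\beta/(d+4\beta)}+n_1^{-(\alpha+\beta)/d}$, up to subpolynomial factors.

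*Keywords:* Control variate; Higher-order bias correction; Minimax rate; Missing confounder; Two-phase sampling.

## 1 Introduction

Administrative databases record treatments and outcomes for many subjects, but they rarely record every confounder. Smoking status, for instance, may be available only for a surveyed subsample. The subsample identifies the causal effect, and the question is how much the remaining records can add.

Yang and Ding (2020) answer this question with control variates. They start from a root-$n_2$ normal estimator based on the validation data and subtract a multiple of the difference between two error-prone estimators. The asymptotic variance falls from $v_2$ to $v_2-\Gamma^{\mathrm T}V^{-1}\Gamma$. Guo et al. (2021) extend the device to main data with selection bias. The best possible variance is the bound of Robins, Rotnitzky and Zhao (1994), and estimators attaining it in two-phase or semi-supervised problems are given by Rose and van der Laan (2011), Levis et al. (2025), Barnatchez et al. (2025) and Xu, Witten and Shojaie (2025). These results assume either an asymptotically linear initial estimator or a product of nuisance errors of order $o_P(n_2^{-1/2})$. In Hölder models with complete data, the weakest known condition for efficient estimation is $\alpha+\beta>d/2$ (Liu et al., 2017), and root-$n$ estimation is impossible below this threshold (Robins et al., 2009).

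We show that the main data move the threshold. Theorem 1 gives root-$n_2$ normality, with the optimal variance, in models where no validation estimator meets the hypothesis of Yang and Ding. Theorem 2 shows that its conditions are necessary, apart from boundary cases. Theorem 3 gives the minimax exponent for all $\alpha\le\beta$ and every polynomial growth of $n_1$. The main data can multiply this exponent by almost four. The additional assumption behind these gains is that the missing confounder is relevant to the outcome. We assume neither a model nor any smoothness for its distribution given the treatment and the other covariates.

Several ingredients come from earlier work. We invert a matrix of conditional moments as in the effect restoration of Kuroki and Pearl (2014). Yang, Wang and Ding (2019) use a rank condition between outcome and confounder for identification under nonignorable missingness, whereas we use one to improve a rate. Chakrabortty and Dai (2022) estimate the propensity score from a larger sample, but their larger sample contains all confounders. Our bias correction combines the empirical higher-order corrections of Liu et al. (2017), the separate training samples of Newey and Robins (2018), and the multiresolution truncation of Robins et al. (2008). The lower bounds adapt the mixtures of Birgé and Massart (1995) and Robins et al. (2009), together with moment matching as used by Zeng et al. (2024) and Aronow and Lopatto (2026). Rough covariate densities are known to slow down related one-sample problems (Aronow and Lopatto, 2026; Hou and Li, 2026), and we claim no priority for the special case $n_1=n_2$.

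Throughout, $1(\cdot)$ is an indicator, $\mathrm{Id}$ is an identity matrix, and $b^{\otimes2}=bb^{\mathrm T}$. The symbols $\lesssim$ and $O(\cdot)$ refer to large $n_2$, with constants that are uniform over the model. All proofs are in the supplementary materials below.

## 2 Basic setup

### 2.1 Notation and data structure

Let $A\in\{0,1\}$ be the treatment, $Y=Y(A)$ the outcome, and $(X,U)$ the covariates. Write $Z=(A,X,U,Y)$ and $W=(A,X,Y)$. We observe $W$ for the $n_1$ units in $\mathcal S_1$ and $Z$ for the $n_2$ units in $\mathcal S_2\subset\mathcal S_1$.

**Assumption 1 (Sampling).** The units are independent with common law $P$, and $\mathcal S_2$ is a simple random sample from $\mathcal S_1$. As $n_2\to\infty$,
$$n_2/n_1\to\rho\in[0,1],\qquad \log n_1/\log n_2\to\kappa\in[1,\infty).$$

The target is the average causal effect $\tau=E\{Y(1)-Y(0)\}$. Define
$$\mu_a(x,u)=E(Y\mid A=a,X=x,U=u),\qquad e(x,u)=P(A=1\mid X=x,U=u),$$
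and the weights $w_1=1/e$ and $w_0=1/(1-e)$.

### 2.2 Identification and smoothness assumptions

**Assumption 2 (Ignorability).** For $a=0,1$, $Y(a)$ is independent of $A$ given $(X,U)$.

**Assumption 3 (Overlap and boundedness).** $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$. Further, $U\in\{1,\dots,J\}$ with $J\ge2$, $P(A=a,U=u\mid X)\ge1/L$ for all $(a,u)$, and $Y\in\mathcal Y\subset[-1,1]$.

These assumptions give $\tau=E\{\mu_1(X,U)-\mu_0(X,U)\}$. Section 4.1 allows a continuous $U$.

For $s>0$, the Hölder ball $\mathcal H^s(L)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. The ball $\mathcal H^0(L)$ contains all measurable functions bounded by $L$.

**Assumption 4 (Smoothness).** For given $\alpha\ge0$ and $\beta>0$, $e(\cdot,u)\in\mathcal H^\alpha(L)$ and $\mu_a(\cdot,u)\in\mathcal H^\beta(L)$ for all $(a,u)$.

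Fix a known function $h:\mathcal Y\to[-1,1]^J$ with linearly independent components. Let $H_a(x)$ be the $J\times J$ matrix with $u$th column $E\{h(Y)\mid A=a,X=x,U=u\}$.

**Assumption 5 (Relevance).** For $a=0,1$, the entries of $H_a$ belong to $\mathcal H^\beta(L)$, and $\sup_x\|H_a(x)^{-1}\|\le L$.

**Example 1 (Binary confounder).** Let $J=2$ and $h(Y)=(1,Y)^{\mathrm T}$. Then Assumption 5 adds no smoothness to Assumption 4. It says only that $|\mu_a(x,2)-\mu_a(x,1)|$ is bounded away from zero. The outcome may be binary.

**Example 2 (Location shifts).** Let $Y=\mu_A(X,U)+\varepsilon$ with independent noise, and take $h(Y)=(1,Y,\dots,Y^{J-1})^{\mathrm T}$. Then $H_a$ is a unit triangular matrix times a Vandermonde matrix. Assumption 5 holds, for a suitable constant, if the $J$ means $\mu_a(x,u)$ are uniformly separated.

Let $\mathcal P_0$ be the set of laws satisfying Assumptions 2–4, and let $\mathcal P\subset\mathcal P_0$ be the set that also satisfies Assumption 5. Neither model imposes smoothness on the law of $(X,U)$.

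## 3 Methodology and main results

### 3.1 Review of variance reduction

Define
$$\psi(Z)=\mu_1(X,U)-\mu_0(X,U)+(2A-1)w_A(X,U)\{Y-\mu_A(X,U)\},\qquad \phi(W)=E(\psi\mid W).\tag{1}$$
The nonparametric efficiency bound for this data structure is
$$v^*=\mathrm{var}(\psi)-(1-\rho)\,\mathrm{var}(\phi)=\mathrm{var}(\psi-\phi)+\rho\,\mathrm{var}(\phi);\tag{2}$$
see Robins, Rotnitzky and Zhao (1994) and Xu, Witten and Shojaie (2025, Theorems 3.1 and 4.1).

Suppose that a validation estimator has influence function $\psi-\tau$, and that the error-prone estimators have influence function $\phi_{\rm ep}(W)$. Theorem 1 of Yang and Ding (2020) then gives the variance
$$\mathrm{var}(\psi)-(1-\rho)\,\mathrm{cov}(\phi_{\rm ep},\psi)^{\mathrm T}\,\mathrm{var}(\phi_{\rm ep})^{-1}\,\mathrm{cov}(\phi_{\rm ep},\psi).$$
The quadratic form is the variance of the linear projection of $\phi$ on $\phi_{\rm ep}$. Their variance is therefore at least $v^*$. Our aim is to attain $v^*$ when no such validation estimator exists.

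### 3.2 A strategy for reducing bias

The obstacle to root-$n_2$ estimation is a bias equal to an integrated product of the errors in $w_a$ and $\mu_a$. The main data appear to say little about $w_a$, because they lack $U$. Under Assumption 5, however, put $K_a=H_a^{-1}$ and $D=K_A(X)h(Y)$. The vector $D$ is a function of $W$, and its components satisfy
$$E(D_u\mid A,X,U)=1(U=u).\tag{3}$$
Thus $D_u$ can replace the missing indicator in any moment of $(A,X,U)$.

We estimate the smooth matrix $K_a$ from the validation data and the rough function $w_a$ from the main data. The error in $w_a$ then has two parts. One is inherited from $K_a$ and is governed by $\beta$. The other is orthogonal to piecewise polynomials at the fine resolution that the main data afford. To exploit this, we need nuisance estimators with very small bias, which we construct next.

### 3.3 An efficient estimator

Fix $\epsilon>0$ with $\epsilon<(1-3\epsilon)\beta/d$. A *resolution* is an integer $k=2^{jd}$, and it refers to the partition of $[0,1]^d$ into $k$ equal cubes. For $i=1,2$, let $k_i$ be the largest resolution not exceeding $n_i^{1-3\epsilon}$. Set
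$$\nu_i=n_i^{1-\epsilon},\qquad\delta=n_2^{-\epsilon},\qquad\eta=k_2^{-\beta/d},\qquad m=\lceil(1+\beta/d)/\epsilon\rceil .$$
For large $n_2$,
$$k_i/\nu_i\le\delta^2,\qquad\eta\le\delta,\qquad\delta^m\le\eta/n_2.\tag{4}$$

Set aside a validation pool of $\lceil n_2/\log n_2\rceil$ units of $\mathcal S_2$. Also set aside a disjoint main pool of $\lceil n_1/\log n_2\rceil$ units, taken outside $\mathcal S_2$ as far as possible. The remaining sets $\mathcal S_2'\subset\mathcal S_1'$ have sizes $n_i'=n_i\{1+o(1)\}$.

A *fold* of type $i$ consists of a Poisson$(\nu_i)$ number of unused units from the main pool ($i=1$) or the validation pool ($i=2$). Write $\mathbb P_i g$ for the sum of $g$ over such a fold, divided by $\nu_i$. If a pool runs out, we report the estimate zero.

Let $C_k(x)$ be the cube containing $x$. Let $b_k(x)$ be the vector of monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$, in the coordinates that rescale $C_k(x)$ to the unit cube. For a random variable $R$, define
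$$M_k[R](x)=kE[1\{X\in C_k(x)\}b_k(X)R],\qquad G_k[R](x)=kE[1\{X\in C_k(x)\}b_k(X)^{\otimes2}R].$$
Replacing $E$ by $\mathbb P_i$ gives $\hat M_{k,i}[R]$ and $\hat G_{k,i}[R]$.

For a random square matrix $\hat g(x)$ with independent copies $\hat g_0,\dots,\hat g_{m-1}$, define the following nearly unbiased inverse, pointwise in $x$:
$$\mathrm{Inv}(\hat g)=\sum_{j=0}^{m-1}(\mathrm{Id}-Q\hat g_1)\cdots(\mathrm{Id}-Q\hat g_j)\,Q.\tag{5}$$
Here $Q=\hat g_0^{-1}$ if this inverse exists and has norm at most $1/\delta$, and $Q=0$ otherwise. The term $j=0$ is $Q$.

In Steps 1–3, **every occurrence of an estimated quantity on a right-hand side is an independent copy**, with all its ingredients recomputed from new folds. The total number of folds is bounded. Let $I_{au}=1(A=a,U=u)$.

**Step 1.** From validation folds, compute
$$\hat\mu_a(\cdot,u)=b_{k_2}^{\mathrm T}\,\mathrm{Inv}(\hat G_{k_2,2}[I_{au}])\,\hat M_{k_2,2}[I_{au}Y].$$
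Replace $Y$ by each component of $h(Y)$ to obtain $\hat H_a$.

**Step 2.** Set $\hat K_a=\mathrm{Inv}(\hat H_a)$ and $\hat D=\hat K_A(X)h(Y)$.

**Step 3.** For each $(a,u)$ and $k_2\le k\le k_1$, define $\hat\Omega_k=\mathrm{Inv}(\hat G_{k,1}[1(A=a)\hat D_u])$. From main folds, compute
$$\hat w_a(\cdot,u)=b_{k_1}^{\mathrm T}\,\hat\Omega_{k_1}\,\hat M_{k_1,1}[\hat D_u].\tag{6}$$
When Assumption 5 is not imposed, use instead
$$\hat w_a(\cdot,u)=b_{k_2}^{\mathrm T}\,\mathrm{Inv}(\hat G_{k_2,2}[I_{au}])\,\hat M_{k_2,2}[1(U=u)].\tag{7}$$

**Step 4.** Substitute one copy of $\hat\mu_a$ and one independent copy of $\hat w_a$ into (1) to obtain $\hat\psi$. Partition the range of $W$ by the value of $A$ and by cutting each axis of $[0,1]^d\times[-1,1]$ into $\lceil\log n_2\rceil$ equal intervals. In each cell, let $\hat\phi$ be the average of $\hat\psi$, clipped at $\pm\log n_2$, over a new validation fold. Empty cells get the value zero. Report
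$$\hat\tau=\frac1{n_2'}\sum_{j\in\mathcal S_2'}\hat\psi(Z_j)-\Big\{\frac1{n_2'}\sum_{j\in\mathcal S_2'}\hat\phi(W_j)-\frac1{n_1'}\sum_{j\in\mathcal S_1'}\hat\phi(W_j)\Big\}.\tag{8}$$
Let $\hat v$ be the sample variance of $\hat\psi-\hat\phi$ over $\mathcal S_2'$ plus $n_2/n_1$ times the sample variance of $\hat\phi$ over $\mathcal S_1'$.

The term in braces is a control variate of the type used by Yang and Ding. The difference is that the main data also enter the first term, through $\hat w_a$. Write $P\hat\psi$ for the mean of $\hat\psi(Z)$ with the fitted functions held fixed.

**Proposition 1.** *With the weights (6), uniformly over $\mathcal P$,*
$$\{E(P\hat\psi-\tau)^2\}^{1/2}\lesssim k_2^{-2\beta/d}+k_1^{-(\alpha+\beta)/d}+n_2^{-(1+\epsilon)/2}.$$
*With the weights (7), the bound is $k_2^{-(\alpha+\beta)/d}+n_2^{-(1+\epsilon)/2}$, uniformly over $\mathcal P_0$.*

**Theorem 1.** *Under Assumption 1, consider either of the following cases:*

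*(i) $\alpha+\beta>d/2$, the model is $\mathcal P_0$, and the weights are (7);*

*(ii) $\beta>d/4$ and $\kappa(\alpha+\beta)>d/2$, the model is $\mathcal P$, and the weights are (6).*

*Let $\epsilon$ be sufficiently small, depending only on $(\alpha,\beta,d,\kappa)$. Then $E(\hat\tau-\tau)^2\lesssim1/n_2$ uniformly over the model. At every law in the model,*
$$n_2^{1/2}(\hat\tau-\tau)\to\mathcal N(0,v^*)$$
*in distribution, and $\hat v\to v^*$ in probability.*

In particular, Wald intervals are asymptotically valid whenever $v^*>0$.

**Remark 1.** Case (i) is essentially the result of Liu et al. (2017) combined with optimal augmentation, and we include it for completeness. The new case is (ii), which allows $\alpha+\beta<d/2$ and even $\alpha=0$.

### 3.4 Necessity of the conditions

For a model $\mathcal Q$, let
$$\mathfrak R(\mathcal Q)=\inf_{\tilde\tau}\sup_{P\in\mathcal Q}\{E(\tilde\tau-\tau)^2\}^{1/2},$$
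where the infimum covers all estimators based on both datasets. From now on, $L$ is larger than a constant depending on $(\alpha,\beta,d,J,h)$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $s=\max(\alpha,\beta)+\beta$.*

*(a) For every $\epsilon'>0$,*
$$\mathfrak R(\mathcal P)\gtrsim n_2^{-1/2}+n_2^{-2s/(d+2s)}+n_1^{-(\alpha+\beta)/d-\epsilon'}.$$

*(b) If $\alpha+\beta<d/2$, then $\mathfrak R(\mathcal P_0)\gtrsim n_2^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}$, however large $n_1$ is.*

*(c) If $\alpha+\beta<d/2$, then for every sequence of estimators $\hat\tau_2$ based on the validation data alone, there is a fixed $P\in\mathcal P$ under which $n_2^{1/2}(\hat\tau_2-\tau)$ is not bounded in probability.*

Theorem 1 and part (a) locate the threshold. Root-$n_2$ estimation with variance $v^*$ is possible over $\mathcal P$ if
$$\min\{\max(\alpha,\beta)+\beta,\ \kappa(\alpha+\beta)\}>d/2.\tag{9}$$
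If the minimum is below $d/2$, then $n_2^{1/2}\mathfrak R(\mathcal P)\to\infty$. Part (b) shows that, without relevance, the threshold stays at $\alpha+\beta=d/2$.

**Remark 2.** Part (c) is a fixed-law statement in the spirit of Ritov and Bickel (1990). When $\alpha+\beta<d/2$, the hypothesis of Yang and Ding fails somewhere in $\mathcal P$ for every choice of initial estimator. Under (9), the conclusion of Theorem 1 holds everywhere in $\mathcal P$.

### 3.5 The minimax rate

When $\beta<d/4$, the best resolution is finer than the spacing of the validation data. Section S3 refines the estimator to reach such resolutions and proves the following result.

**Theorem 3.** *Under Assumption 1, for all $\beta>0$ and $0\le\alpha\le\beta$,*
$$\mathfrak R(\mathcal P)=n_2^{-r+o(1)},\qquad r=\min\Big\{\frac12,\ \frac{4\beta}{d+4\beta},\ \frac{\kappa(\alpha+\beta)}d\Big\}.$$

Taking $n_1=n_2$ gives the exponent $\min\{1/2,(\alpha+\beta)/d\}$ for the validation data alone. Whenever this is below $1/2$, every $\kappa>1$ strictly improves it. For large $\kappa$, the exponent no longer depends on $\alpha$. For $\alpha=0$ and $\beta\le d/4$, it is multiplied by $4d/(d+4\beta)$.

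**Example 3.** Take three covariates, a Lipschitz outcome regression and an arbitrary propensity score, so that $(d,\beta,\alpha)=(3,1,0)$. The validation data alone give the rate $n_2^{-1/3+o(1)}$. If $\kappa>3/2$, the estimator (8) is root-$n_2$ normal with variance $v^*$.

## 4 Extensions

### 4.1 Continuous confounders

Let $U$ take values in any space. Let $c_+(U)\in\mathbb R^J$ be a known bounded vector. Let $c(U)$ be a subvector such that each entry of $c^{\otimes2}$ is a fixed linear combination of the entries of $c_+$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, that $0<e<1$, and that $X$ and $Y$ are as in Assumption 3. Suppose also that*
$$\mu_a(x,u)=\gamma_a(x)^{\mathrm T}c(u),\qquad E\{h(Y)\mid A=a,X=x,U=u\}=H_a(x)c_+(u),$$
*where $\gamma_a$ has entries in $\mathcal H^\beta(L)$, $H_a$ satisfies Assumption 5, and $E\{1(A=a)c_+(U)^{\otimes2}\mid X\}\succeq\mathrm{Id}/L$. If $\beta>d/4$ and $\kappa\beta>d/2$, then there are estimators $\hat\tau$ and $\hat v$ for which the conclusions of Theorem 1 hold, with (1) and (2) defined by the weights*
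$$w_a(x,u)=c(u)^{\mathrm T}E\{1(A=a)c(U)^{\otimes2}\mid X=x\}^{-1}E\{c(U)\mid X=x\}.$$

For example, let the outcome regression be linear in a bounded scalar $U$, with a residual variance in each arm that is a $\beta$-smooth function of $X$ alone. Take $c=(1,U)^{\mathrm T}$, $c_+=(1,U,U^2)^{\mathrm T}$ and $h=(1,Y,Y^2)^{\mathrm T}$. Then $H_a$ is triangular, and relevance means that the slope on $U$ stays away from zero. We do not claim that the limiting variance is optimal in this model.

### 4.2 Design issue: required sample sizes

Suppose that $\alpha\le\beta$ and $\alpha+\beta<d/2$. By Theorem 3, the sample sizes that are necessary and sufficient for a root mean squared error $t\to0$ are
$$n_1=t^{-d/(\alpha+\beta)+o(1)},\qquad n_2=t^{-\max\{2,\,1+d/(4\beta)\}+o(1)}.$$
The first grows at a strictly higher power than the second. It is therefore enough to measure $U$ on a polynomially vanishing fraction of the subjects. In the root-$n$ regime, by comparison, the allocation of Yang and Ding keeps this fraction constant.

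## 5 Discussion

A confounder that affects the outcome leaves information about its own distribution in data where it was never recorded. This information can reduce the bias of a causal estimator by a polynomial factor, in addition to reducing its variance by a constant factor.

Our construction is designed to establish what is attainable. It uses many folds, its tuning depends on the smoothness, and we have not studied it numerically. We do not settle equality in (9), the subpolynomial factor in Theorem 3, or the exact rate when $\alpha>\beta$ and $\alpha+\beta<d/2$. Models in which relevance fails on a small set of covariate values also remain open.

---

# Supplementary materials

## S1 Lemmas for the nuisance estimators

Every estimator below uses $O(\log^2n_2)$ folds. By the Poisson Chernoff bound, a pool runs out with probability $o(n_2^{-2})$. On that event we set all estimates to zero, so the error is at most 2. We may therefore treat the pools as unlimited. The folds are then independent Poisson processes, independent of the units in $\mathcal S_1'$.

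Fix $(a,u)$ and write $I=I_{au}$, $\mu=\mu_a(\cdot,u)$ and $w=w_a(\cdot,u)$. Define
$$\langle g_1,g_2\rangle=E\{Ig_1(X)g_2(X)\}=\int g_1g_2f_{au}\,dx,\qquad L^{-2}\le f_{au}\le L.$$
Let $\mathcal V_k$ be the space of functions that are linear in $b_k$ on each cube. These spaces are nested. The orthogonal projection onto $\mathcal V_k$ is
$$\Pi_kg=b_k^{\mathrm T}G_k[I]^{-1}M_k[Ig(X)].$$
The matrix $G_k[I]$ lies between $L^{-2}$ and $L$ times the Gram matrix of the monomials on the unit cube. Hence it has a bounded inverse, and $\Pi_k$ is bounded in the supremum norm. Overlap implies that $w$ has bounded $\alpha$-Hölder norm. Since $\Pi_k$ reproduces piecewise Taylor polynomials,
$$\|\mu-\Pi_k\mu\|_\infty\lesssim k^{-\beta/d},\qquad\|w-\Pi_kw\|_\infty\lesssim k^{-\alpha/d}.\tag{S1}$$
The definition of $w$ gives
$$E\{1(U=u)g(X)\}=\langle w,g\rangle,\qquad M_k[1(U=u)]=M_k[I\,\Pi_kw(X)].\tag{S2}$$
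For every $g\in\mathcal V_k$, orthogonality gives
$$|\langle\Pi_kw-w,g-\mu\rangle|=|\langle\Pi_kw-w,\Pi_k\mu-\mu\rangle|\lesssim k^{-(\alpha+\beta)/d}.\tag{S3}$$

Suppose that a random function $\hat g$ has independent restrictions to the cubes $C$ of resolution $k$. For nonrandom $\gamma$, the Cauchy–Schwarz inequality gives
$$\mathrm{var}\Big(\int\hat g\gamma\Big)\le\sum_C\int_C\gamma^2\int_CE\hat g^2\le k^{-1}\|\gamma\|_2^2\sup_xE\hat g(x)^2.\tag{S4}$$
Call a random function *local* if its values on each cube of resolution $k_2$ involve only fold units with $X$ in that cube. By the independence property of Poisson processes, (S4) applies to local functions with $k=k_2$. All functions of $x$ in Steps 1–3 are local, and so are their products.

A bar denotes the pointwise expectation of a random function. For a bounded matrix function $g$ and $0\le\omega\lesssim\eta$, write $\hat g\in\mathcal E(g,\omega)$ if, for every fixed $p\ge2$,
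$$\sup_x\|\bar g(x)-g(x)\|\lesssim\omega,\qquad\sup_xE\|\hat g(x)-\bar g(x)\|^p\lesssim\delta^p.$$

**Lemma S1.** *Let $\hat g\in\mathcal E(g,\omega)$.*

*(a) If $\hat g'\in\mathcal E(g',\omega')$ is independent of $\hat g$, then $\hat g\hat g'\in\mathcal E(gg',\omega+\omega')$.*

*(b) If $g^{-1}$ is uniformly bounded, then $\mathrm{Inv}(\hat g)\in\mathcal E(g^{-1},\omega+\delta^m)$.*

*(c) Let $\hat g$ be a row vector, let $R$ be a bounded column vector observed in a new fold of type $i$, and let $k\le k_i$. Then $\hat M_{k,i}[\hat g(X)R]\in\mathcal E(M_k[g(X)R],\omega)$. The same holds with $G$ in place of $M$.*

*Proof.* For (a), the mean of the product is $\bar g\bar g'$, and
$$\hat g\hat g'-\bar g\bar g'=(\hat g-\bar g)\hat g'+\bar g(\hat g'-\bar g').$$

For (b), fix $x$. For large $n_2$, $\bar g$ is invertible and $\|\bar g^{-1}-g^{-1}\|\lesssim\omega$. On the event $\|\hat g_0-\bar g\|\le1/(2\|\bar g^{-1}\|)$, we have $Q=\hat g_0^{-1}$ and $\|Q-\bar g^{-1}\|\lesssim\|\hat g_0-\bar g\|$. The complement has probability $O(\delta^{2p})$ by Markov's inequality, and there $\|Q-\bar g^{-1}\|\lesssim1/\delta$. Thus $Q-\bar g^{-1}$ is $O(\delta)$ in every $L_p$.

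By Hölder's inequality, the same is true of $\mathrm{Id}-Q\bar g$, of each $\mathrm{Id}-Q\hat g_j$, and hence of $\mathrm{Inv}(\hat g)-\bar g^{-1}$. Independence of the copies gives
$$E\{\mathrm{Inv}(\hat g)\mid Q\}=\sum_{j<m}(\mathrm{Id}-Q\bar g)^jQ=\bar g^{-1}-(\mathrm{Id}-Q\bar g)^m\bar g^{-1}.$$
The last term has expectation $O(\delta^m)$.

For (c), the bias bound follows by linearity. Rosenthal's inequality for a compound Poisson sum states that
$$E|\mathbb P_iF-EF|^p\lesssim\nu_i^{-p/2}(EF^2)^{p/2}+\nu_i^{1-p}E|F|^p.$$
Given $\hat g$, the centered $p$th moment of $\hat M_{k,i}[\hat gR](x)$ is therefore at most a constant times
$$\{(k/\nu_i)^{p/2}+(k/\nu_i)^{p-1}\}\,k\int_{C_k(x)}\|\hat g\|^p.$$
Its expectation is $O(\delta^p)$ by (4). The conditional mean differs from the unconditional mean by at most a constant times $k\int_{C_k(x)}\|\hat g-\bar g\|$, which is $O(\delta)$ in $L_p$ by Minkowski's inequality. The argument for $G$ is identical. ∎

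**Lemma S2.** *Over $\mathcal P_0$, we have $\hat\mu\in\mathcal E(\mu,\eta)$, and the weights (7) belong to $\mathcal E(\Pi_{k_2}w,\delta^m)$. Over $\mathcal P$, uniformly in $k_2\le k\le k_1$,*
$$\hat H_a\in\mathcal E(H_a,\eta),\qquad\hat K_a\in\mathcal E(K_a,\eta),\qquad\hat\Omega_k\in\mathcal E(G_k[I]^{-1},\eta),$$
*and the weights (6) belong to $\mathcal E(\Pi_{k_1}w,\eta)$.*

*Proof.* Apply parts (c), (b) and (a) of Lemma S1 in that order, starting from $\hat g=1$ and $\omega=0$. This gives $\hat\mu\in\mathcal E(\Pi_{k_2}\mu,\delta^m)$, and the first claim follows from (S1) and (4). The same argument treats $\hat H_a$ and, with (S2), the weights (7). Part (b) then treats $\hat K_a$.

By (3),
$$G_k[1(A=a)D_u]=G_k[I],\qquad M_k[D_u]=M_k[1(U=u)].$$
Both $\hat D_u$ and $1(A=a)\hat D_u$ have the form $\hat g(X)R$ in part (c), with $\hat g$ made of rows of $\hat K_0$ and $\hat K_1$. Parts (c) and (b) give the claim for $\hat\Omega_k$. Parts (c) and (a), together with (S2), give the claim for (6). ∎

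## S2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* By (S2),
$$P\hat\psi-\tau=-\sum_{a,u}(2a-1)\langle\hat w-w,\hat\mu-\mu\rangle,\tag{S5}$$
where each summand uses the functions and the inner product for its own $(a,u)$.

Set $(k_*,\omega)=(k_1,\eta)$ for the weights (6), and $(k_*,\omega)=(k_2,\delta^m)$ for (7). Let $w_*=\Pi_{k_*}w$, and split
$$\langle\hat w-w,\hat\mu-\mu\rangle=\langle w_*-w,\hat\mu-\mu\rangle+\langle\hat w-w_*,\hat\mu-\mu\rangle.$$
Since $\hat\mu\in\mathcal V_{k_2}\subset\mathcal V_{k_*}$, the first term is $O(k_*^{-(\alpha+\beta)/d})$ by (S3).

By independence and Lemma S2, the second term has mean $O(\omega\eta)$. Its integrand is local and has second moment $O(\delta^4)$. By (S4), its variance is $O(\delta^4/k_2)=O(n_2^{-1-\epsilon})$. Finally, $\omega\eta=k_2^{-2\beta/d}$ for (6), and $\omega\eta\le1/n_2$ for (7). ∎

*Proof of Theorem 1.* Choose $\epsilon$ so small that $(1-3\epsilon)(\alpha+\beta)>d/2$ in case (i), or
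$$(1-3\epsilon)\min\{2\beta,\kappa(\alpha+\beta)\}>d/2$$
in case (ii). Proposition 1 then gives $E(P\hat\psi-\tau)^2=o(1/n_2)$ uniformly. Let $\|\cdot\|_P$ denote the $L_2(P)$ norm.

First, Lemma S2 gives $E\|\hat\psi\|_P^2\lesssim1$ and
$$E\|\hat\psi-\psi\|_P^2\lesssim\delta^2+\sum_{a,u}\|w_*-w\|_2^2.$$
For fixed $P$, the right side tends to zero because $\bigcup_k\mathcal V_k$ is dense in $L_2$. This includes the case $\alpha=0$.

Second, let $\mathcal A_n$ be the $\sigma$-field generated by the $O(\log^{d+1}n_2)$ cells in Step 4, and let $\hat\psi^c$ be the clipped function. A cell of probability $p>0$ has a Poisson count $N$, and $E\{1/\max(N,1)\}\le2/(\nu_2p)$. Let $\phi_n$ be the conditional mean of $\hat\psi^c$ given $\mathcal A_n$, with the fit held fixed. Summing over cells gives
$$E\|\hat\phi-\phi_n\|_P^2\lesssim(\log n_2)^{d+3}/\nu_2\to0.$$
Since $\|\phi_n\|_P\le\|\hat\psi\|_P$, we have $E\|\hat\phi\|_P^2\lesssim1$ uniformly. Since $\psi$ is bounded, for large $n_2$ we also have
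$$\|\phi_n-E(\psi\mid\mathcal A_n)\|_P\le\|\hat\psi-\psi\|_P.$$
For fixed $P$, $E(\psi\mid\mathcal A_n)=E(\phi\mid\mathcal A_n)\to\phi$ in $L_2(P)$, because the cell diameters vanish and continuous functions are dense. Hence $E\|\hat\phi-\phi\|_P^2\to0$.

Third, given the folds, $\hat\tau$ has mean $P\hat\psi$ and variance $O\{(\|\hat\psi\|_P^2+\|\hat\phi\|_P^2)/n_2\}$. This proves the uniform risk bound. The same variance bound applied to $\hat\psi-\psi$ and $\hat\phi-\phi$ gives, for fixed $P$,
$$\hat\tau-\tau=\frac1{n_2'}\sum_{j\in\mathcal S_2'}\{\psi(Z_j)-\phi(W_j)\}+\frac1{n_1'}\sum_{j\in\mathcal S_1'}\{\phi(W_j)-\tau\}+o_P(n_2^{-1/2}).$$
The units are independent, the functions $\psi$ and $\phi$ are bounded, and $\psi-\phi$ is uncorrelated with $\phi$. The Lindeberg central limit theorem gives the limit $\mathcal N(0,v^*)$.

By Markov's inequality, the empirical mean squares of $\hat\psi-\psi$ and $\hat\phi-\phi$ tend to zero in probability. The law of large numbers then gives $\hat v\to v^*$. ∎

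## S3 Proof of Theorem 3

The lower bound is Theorem 2(a) with $s=2\beta$, proved in Section S4. For the upper bound, we bound the risk for each small fixed $\epsilon$ and then let $\epsilon\downarrow0$.

The uniform bounds in Section S2 hold for all $(\alpha,\beta,\kappa)$. They show that (8), with the weights (6), has root mean squared error
$$O(n_2^{-1/2}+k_2^{-2\beta/d}+k_1^{-(\alpha+\beta)/d}).$$
This suffices when $\beta\ge d/4$.

Now let $\beta<d/4$, and let $k_0$ be the largest resolution not exceeding $\min\{k_1,k_2^{2d/(d+4\beta)}\}$. Then $k_2\le k_0\le k_2^2$. In this section, $k$ and $l$ range over the resolutions in $[k_2,k_0]$, so that $\eta^2\le k^{-\beta/d}$. Put $w_*=\Pi_{k_1}w$.

**Refined nuisance estimators.** We keep the convention that each occurrence of an estimated quantity, or of $\mathbb P_i$, is an independent copy. Define
$$\tilde\mu_k=\hat\mu+b_k^{\mathrm T}\hat\Omega_k\hat M_{k,2}[I\{Y-\hat\mu(X)\}].$$
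Define $\tilde H_{a,k}$ entrywise by the same formula, using the components of $h(Y)$ and the entries of $\hat H_a$. Then set
$$\tilde K_{a,k}=2\hat K_a-\hat K_a\tilde H_{a,k}\hat K_a,\qquad\tilde D_k=\tilde K_{A,k}(X)h(Y),$$
$$\tilde w_k=\hat w+b_{k_1}^{\mathrm T}\hat\Omega_{k_1}\hat M_{k_1,1}\big[\tilde D_{k,u}\{1-1(A=a)\hat w(X)\}\big].$$

**Lemma S3.** *For $(\tilde g,g)=(\tilde\mu_k,\mu)$ or $(\tilde w_k,w_*)$, we have $\|E\tilde g-g\|_\infty\lesssim k^{-\beta/d}$. Moreover, for every nonrandom $\gamma$,*
$$\sup_xE\tilde g(x)^2\lesssim k/k_2,\qquad\mathrm{var}\Big(\int\tilde g\gamma\Big)\lesssim\|\gamma\|_2^2/k_2.\tag{S6}$$

*Proof.* We begin with the means. By Lemma S2, $\bar\Omega_k=G_k[I]^{-1}+O(\eta)$ and $\mu-\bar\mu=O(\eta)$. Since $\bar\mu\in\mathcal V_k$,
$$E\tilde\mu_k=\bar\mu+\Pi_k(\mu-\bar\mu)+O(\eta^2)=\Pi_k\mu+O(\eta^2)=\mu+O(k^{-\beta/d}).$$
The same argument applies to $\tilde H_{a,k}$. Dropping the index $a$,
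$$E\tilde K_k-K=-(\bar K-K)H(\bar K-K)-\bar K(E\tilde H_k-H)\bar K=O(k^{-\beta/d}).$$
By (3) and (S2), the factor $\hat M_{k_1,1}$ in $\tilde w_k$ therefore has mean $M_{k_1}[I(w_*-\bar w)(X)]+O(k^{-\beta/d})$. The function $w_*-\bar w$ lies in $\mathcal V_{k_1}$ and is $O(\eta)$. Hence $E\tilde w_k=w_*+O(\eta^2+k^{-\beta/d})$.

For the second moments, let $R$ be bounded and let $\hat g$ be independent of the fold. At any resolution $k'$, the Poisson variance formula gives
$$E\|\hat M_{k',i}[\hat g(X)R]\|^2\lesssim(1+k'/\nu_i)\sup_xE\|\hat g(x)\|^2.$$
Taking $(k',i)=(k,2)$ and using independence of the factors bounds the second moments of $\tilde\mu_k$, $\tilde H_{a,k}$ and $\tilde K_{a,k}$ by $O(k/k_2)$. Taking $(k',i)=(k_1,1)$ then gives the same bound for $\tilde w_k$.

For the variance in (S6), condition on all the copies of $\hat\mu,\hat H,\hat K,\hat\Omega$ and $\hat w$ in the definitions. The remaining randomness comes from the explicit $\hat M$ factors. Since $k\le k_1$, the restrictions of $\tilde g$ to cubes of resolution $k$ are conditionally independent. By the first inequality in (S4), the expected conditional variance is at most a constant times $\|\gamma\|_2^2k^{-1}(k/k_2)$.

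The conditional mean of $\tilde g$ is obtained by replacing those $\hat M$ factors by $M$. It is local and has bounded second moment by Lemma S2. A second application of (S4) bounds its contribution by $O(\|\gamma\|_2^2/k_2)$. ∎

**The estimator.** By (S2), $\tau=\sum_{a,u}(2a-1)\theta_{au}$ with $\theta_{au}=\langle w,\mu\rangle$. It suffices to estimate each $\theta=\theta_{au}$.

Put $\Delta\tilde w_{k_2}=\tilde w_{k_2}$, and $\Delta\tilde w_k=\tilde w_k-\tilde w_{k/2^d}$ for $k>k_2$. Define $\Delta\tilde\mu_l$ in the same way. These increments satisfy (S6) and have bounded means. For $k,l>k_2$, their means are $O(k^{-\beta/d})$ and $O(l^{-\beta/d})$. With all functions evaluated at $X$, set
$$\begin{aligned}\tilde\theta={}&\mathbb P_2[1(U=u)\tilde\mu_{k_0}]+\mathbb P_2[IY\tilde w_{k_0}]-\sum_{kl\le k_0k_2}\mathbb P_2[I\,\Delta\tilde w_k\,\Delta\tilde\mu_l]\\&-\sum_{kl>k_0k_2}\mathbb P_1[1(A=a)\hat D_u\,\Delta\tilde w_k\,\Delta\tilde\mu_l].\end{aligned}\tag{S7}$$
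There are $O(\log^2n_2)$ summands. Products that are too noisy to average over the validation data are averaged over the main data.

**Bias.** Write $w^\circ=E\tilde w_{k_0}$ and $\mu^\circ=E\tilde\mu_{k_0}\in\mathcal V_{k_1}$. If $\hat D_u$ were replaced by $D_u$, the means of the increments would telescope, and (S7) would have expectation
$$\langle w,\mu^\circ\rangle+\langle w^\circ,\mu\rangle-\langle w^\circ,\mu^\circ\rangle=\theta-\langle w^\circ-w,\mu^\circ-\mu\rangle.$$
By Lemma S3 and (S3), the last inner product is $O(k_0^{-2\beta/d}+k_1^{-(\alpha+\beta)/d})$.

In the final sum of (S7), both $k$ and $l$ exceed $k_2$. Using $\hat D_u$ in place of $D_u$ therefore changes the mean of each summand by at most a constant times
$$\eta(kl)^{-\beta/d}\le(k_0k_2^2)^{-\beta/d}\le k_0^{-2\beta/d}.$$

**Variance.** Each summand has the form $\mathbb P_i[\hat R\tilde g_1\tilde g_2]$. Here $\tilde g_1$ and $\tilde g_2$ are independent, have bounded means, and satisfy (S6) at resolutions $k$ and $l$. In the first two summands, one factor is the constant 1, to which we assign resolution $k_2$. The factor $\hat R$ is either a fixed bounded function or $1(A=a)\hat D_u$.

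Given the fitted functions, the variance due to $\mathbb P_i$ has expectation $O\{kl/(k_2^2\nu_i)\}$. For $i=2$, we have $kl\le k_0k_2$ and $\nu_2\ge k_2$. For $i=1$, we have $kl\le k_0^2$ and $\nu_1\ge k_0$. In both cases the bound is $O(k_0/k_2^2)$.

The conditional mean is $\int\tilde g_1\tilde g_2\hat f$, where $\hat f(x)=f(x)E(\hat R\mid X=x,\hat K_a)$. The function $\hat f$ is local, has bounded second moment, and is independent of $(\tilde g_1,\tilde g_2)$. Integrating out $\tilde g_1$, $\tilde g_2$ and $\hat f$ in turn, (S6) and (S4) give
$$\mathrm{var}\Big(\int\tilde g_1\tilde g_2\hat f\Big)\lesssim k_2^{-1}\big(E\|\tilde g_2\hat f\|_2^2+E\|\bar g_1\hat f\|_2^2+\|\bar g_1\bar g_2\|_2^2\big)\lesssim k_0/k_2^2.$$

Combining the bias and variance bounds, the root mean squared error of $\tilde\theta$ is at most a constant times
$$\log^2n_2\,\{k_0^{1/2}/k_2+k_0^{-2\beta/d}+k_1^{-(\alpha+\beta)/d}\}\lesssim\log^2n_2\,\{k_2^{-4\beta/(d+4\beta)}+k_1^{-(\alpha+\beta)/d}\}.$$
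The last step uses the definition of $k_0$ and $\alpha\le\beta$. Since $k_i\asymp n_i^{1-3\epsilon}$ and $\epsilon$ is arbitrarily small, the theorem follows. ∎

## S4 Proof of Theorem 2

**Three families of conditional laws.** Choose $y_1,\dots,y_J\in\mathcal Y$ such that $[h(y_1),\dots,h(y_J)]$ is invertible. Let $z=(1,-1,0,\dots,0)^{\mathrm T}$. For small $t=(t_0,t_1)$, define a law of $(A,U,Y)$ by
$$p_t(0,u,y_v)=\frac{\pi_u(v)+t_0z_u\pi_u'(v)}{2J},\qquad p_t(1,u,y_v)=\frac{\pi_u(v)+t_1z_uz_v}{2J}.$$
We use three choices of the probability vectors $\pi_u$ and $\pi_u'$.

| Family | $\pi_u(v)$ | $\pi_u'(v)$ | $\alpha'$ |
|---|---|---|---|
| A | $\{1(u=v)+1/J\}/2$ | $1/J$ | $\max(\alpha,\beta)$ |
| B | $\{1(u=v)+1/J\}/2$ | $\pi_u(v)$ | $\alpha$ |
| C | $1/J$ | $1/J$ | $\alpha$ |

They have the following properties.

- In A and C, the law of $(A,Y)$ does not depend on $t$.
- In B and C, the law of $Y$ given $(A,U)$ does not depend on $t_0$.
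- In A and B, $H_a$ is invertible at $t=0$, and so has a bounded inverse for small $t$.

In every family, the propensity score is $1/(2+t_0z_u)$ and $P(U=u)=(2+t_0z_u)/(2J)$. The parameter $t_1$ shifts $\mu_1(u)$ by $t_1z_u(y_1-y_2)$ and does not affect $\mu_0$. The causal effect $T(t)$ under $p_t$ thus satisfies
$$T(t_0,t_1)=T(t_0,0)+t_0t_1(y_1-y_2)/J.\tag{S8}$$
Also, $p_t/p_0=1+t_AS$ for a function $S$ of $(A,U,Y)$ with $|S|\le2J$.

**Priors.** Let $B\neq0$ be infinitely differentiable, compactly supported in $(0,1)^d$, bounded by 1, and odd under $x_1\mapsto1-x_1$. Let $B_j$ be $B$ rescaled to the $j$th cube of resolution $k$. For a small constant $c_0\le1/(4J)$, set
$$\zeta_0=c_0k^{-\alpha'/d},\qquad\zeta_1=c_0k^{-\beta/d}.$$
On cube $j$, let the density of $X$ be proportional to $\xi_j\in[1,2]$. Let the conditional law given $X=x$ be $p_{t(x)}$, where $t_a(x)=\sigma_{aj}\zeta_aB_j(x)$ and $\sigma_{aj}=\pm1$.

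Each of $e$, $\mu_a$ and $H_a$ is a smooth function of $t$. It is therefore a constant plus a sum of bumps supported in disjoint cubes. The choice of $\alpha'$ makes the required Hölder norms of the bumps, and hence of their sum, uniformly bounded. For small $c_0$ and large $L$, families A and B give laws in $\mathcal P$, and family C gives laws in $\mathcal P_0$.

By (S8) and the oddness of $B$,
$$\tau=\tau_0+c_1\zeta_0\zeta_1\frac{\sum_j\xi_j\sigma_{0j}\sigma_{1j}}{\sum_j\xi_j},\qquad c_1=\frac{y_1-y_2}J\int B^2\ne0,\tag{S9}$$
where $\tau_0=\int T(\zeta_0B,0)$ does not depend on the $\xi_j$ or on the signs.

Under the priors $\Lambda_\pm$, the triples $(\xi_j,\sigma_{0j},\sigma_{1j})$ are independent and identically distributed, with
$$P(\sigma_0,\sigma_1\mid\xi)=\{1\pm\chi(\xi)\sigma_0\sigma_1\}/4.$$
We specify the law of $\xi$ and the function $\chi$, with $|\chi|\le1$, below.

We use the standard reduction to testing. Suppose that the two mixtures of the data are within total variation $1/2$. Suppose also that, with prior probability tending to one, $\tau$ lies at distance at least $\Delta$ from $\tau_0$, on opposite sides under the two priors. Comparing an estimator with $\tau_0$ gives a test. Hence every estimator has error at least $\Delta$ with average probability at least $1/4-o(1)$.

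**Likelihoods.** To compare mixtures of $n$ complete observations, consider the Poisson process with intensity $2n\xi_jp_{t(x)}$ on cube $j$. With probability tending to one it has at least $n$ points, and $n$ randomly selected points form a sample from the law above. Up to $o(1)$, it therefore suffices to bound total variation for the Poisson mixtures.

Take $k\ge n$ and $\lambda=2n/k$. Let $E_0$ refer to the intensity $2np_0$, under which the count $N$ in a cube is Poisson$(\lambda)$. Within cube $j$, define $F_a$ and $O_a$ by
$$F_a\pm O_a=\prod_{i:A_i=a}\{1\pm\zeta_aB_j(X_i)S_i\}.$$
Every factor lies in $[1/2,3/2]$, and $O_a=0$ if arm $a$ has no point in the cube. By the mean value theorem, for a constant $C$,
$$F_0F_1\ge2^{-N},\qquad|O_0O_1|\le\zeta_0\zeta_1C^N1(N\ge2).\tag{S10}$$
The likelihood ratio on the cube is $e^{-\lambda(\xi-1)}\xi^N(F_0+\sigma_0O_0)(F_1+\sigma_1O_1)$. Its prior means are
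$$\mathcal L_\pm=F_0F_1\,E_\xi\{\xi^Ne^{-\lambda(\xi-1)}\}\pm O_0O_1\,E_\xi\{\chi(\xi)\xi^Ne^{-\lambda(\xi-1)}\}.\tag{S11}$$
Under both mixtures, the cubes are independent.

**The terms in $n_2$, and part (b).** Take $\xi=1$ and $\chi=1$, and suppose that $s'=\alpha'+\beta\le d/2$. By (S10) and (S11),
$$E_0(\mathcal L_+^{1/2}-\mathcal L_-^{1/2})^2\le2E_0\frac{O_0^2O_1^2}{F_0F_1}\lesssim\lambda^2\zeta_0^2\zeta_1^2.\tag{S12}$$
Summing over cubes bounds the squared Hellinger distance by a constant times $c_0^4n^2k^{-1-2s'/d}$. Let $k$ be the smallest resolution that is at least $n^{2d/(d+2s')}$. For small $c_0$, the total variation between the Poisson mixtures is at most $1/4$. By (S9),
$$\tau=\tau_0\pm c_1\zeta_0\zeta_1,\qquad\zeta_0\zeta_1\asymp n^{-2s'/(d+2s')}.$$

In families A and C, the law of $W$ is the same for all parameter values. The units outside $\mathcal S_2$ then carry no information, and we may take $n=n_2$. Family C proves part (b). Family A gives the second term in (a) when $s\le d/2$; for $s>d/2$, that term is smaller than the first.

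For the first term, use family A with uniform $X$ and the constants $t_0=c_0$ and $t_1=\pm c_0n_2^{-1/2}$. The squared Hellinger distance between the two laws of the data is $O(c_0^2)$. By (S8), the two effects differ by a nonzero multiple of $n_2^{-1/2}$.

**The term in $n_1$.** Reveal $U$ for all $n=n_1$ units, and use family B. Fix an integer $q\ge2$, and let $\xi$ be uniform on $q$ distinct points of $[1,2]$. Since Vandermonde matrices are invertible, there is a function $\chi$ with $|\chi|\le1$ such that
$$E\{\chi(\xi)\xi\}>0,\qquad E\{\chi(\xi)\xi^l\}=0\quad(l=2,\dots,q).$$
Expanding $e^{-\lambda\xi}$ shows that the last expectation in (S11) is $O(\lambda^{q+1-N})$ for $2\le N\le q$. For $N>q$, its absolute value is at most $2^N$. The event $N=j$ has probability at most $\lambda^j/j!$, so (S10) gives
$$E_0|\mathcal L_+-\mathcal L_-|\lesssim\lambda^{q+1}.$$
Let $k$ be the smallest resolution that is at least $n^{1+2/q}$. The total variation between the Poisson mixtures is then $O(k\lambda^{q+1})=O(1/n)$.

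By the law of large numbers, the ratio in (S9) converges to $\pm E\{\chi(\xi)\xi\}/E\xi$. Hence
$$\mathfrak R(\mathcal P)\gtrsim n_1^{-(1+2/q)(\alpha+\beta)/d}.$$
Since $q$ is arbitrary, part (a) follows.

**Part (c).** Use family B with $\xi=\chi=1$, so that $s'=\alpha+\beta<d/2$. Take disjoint dyadic cubes $E_1,E_2,\dots$. For a sample size $n^{(i)}$, let $k^{(i)}$ be the resolution chosen after (S12), with amplitudes $\zeta_a^{(i)}$. Since $2s'/(d+2s')<1/2$, we can choose $n^{(i)}\uparrow\infty$ so that $E_i$ is a union of cubes of resolution $k^{(i)}$ and
$$|c_1|\,\mathrm{vol}(E_i)\,\zeta_0^{(i)}\zeta_1^{(i)}\ge i\,(n^{(i)})^{-1/2}.$$

Independently for each $i$, choose $\Lambda_+$ or $\Lambda_-$ by a fair coin and use it on $E_i$ at resolution $k^{(i)}$. Set $t=0$ elsewhere. The bumps still have disjoint supports and uniformly bounded Hölder norms, so this prior is supported on $\mathcal P$.

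Condition on the parameters outside $E_i$. The bound (S12) and the testing argument apply at sample size $n^{(i)}$. Thus, for large $i$, the prior mean of
$$p_i(P)=P\{(n^{(i)})^{1/2}|\hat\tau_2-\tau|\ge i\}$$
is at least $1/5$. By the reverse Fatou lemma, the prior mean of $\limsup_ip_i(P)$ is at least $1/5$. Some fixed $P\in\mathcal P$ therefore has $\limsup_ip_i(P)\ge1/5$, which proves (c). ∎

## S5 Proof of Proposition 2

Fix $a$ and use the inner product $\langle g_1,g_2\rangle=E\{1(A=a)g_1(X,U)g_2(X,U)\}$. Let $\mathcal V_k$ consist of the functions that are linear in $b_k(x)\otimes c(u)$ on each cube. The local Gram matrices of $b_k\otimes c$ and $b_k\otimes c_+$ have eigenvalues bounded above and away from zero.

The function $w_a$ is bounded and lies in the closure of $\bigcup_k\mathcal V_k$. It satisfies $Eg(X,U)=\langle w_a,g\rangle$ whenever $g(x,u)=\gamma(x)^{\mathrm T}c(u)$. Hence the analogues of (S1)–(S3) hold with $\alpha=0$.

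In Step 1, regress $Y$ on $b_{k_2}\otimes c$ and $h(Y)$ on $b_{k_2}\otimes c_+$ within arm $a$, again using (5). By the eigenvalue bounds, the population coefficients are within $O(\eta)$ of the Taylor coefficients of $\gamma_a$ and $H_a$. Lemma S1 gives $\hat\gamma_a\in\mathcal E(\gamma_a,\eta)$, $\hat H_a\in\mathcal E(H_a,\eta)$ and $\hat K_a\in\mathcal E(K_a,\eta)$.

Now $E(D\mid A,X,U)=c_+(U)$. There are therefore fixed linear functions $D'$ and $D''$ of $D$ with conditional means $c(U)$ and $c(U)^{\otimes2}$. In Step 3, use the local moments of
$$1(A=a)\,b_{k_1}^{\otimes2}\otimes\hat D''\qquad\text{and}\qquad b_{k_1}\otimes\hat D',$$
and the basis $b_{k_1}\otimes c$. By Lemma S1, the coefficient of $c(u)$ in $\hat w_a$ belongs to $\mathcal E(g,\eta)$, where $g$ is the coefficient of $c(u)$ in $\Pi_{k_1}w_a$.

Since $\hat\mu_a-\mu_a$ is linear in $c(u)$, identity (S5) holds with the sum taken over $a$ only. Each inner product is a finite sum of integrals over $x$ of products of local coefficient functions, with bounded nonrandom weights. The mean and variance bounds in the proof of Proposition 1 thus apply term by term. The proof of Theorem 1 uses only that proposition, the moment bounds just established, the boundedness of $\psi$, and the convergence $\Pi_{k_1}w_a\to w_a$. It therefore applies without further change. ∎
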